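# A Short Proof of Periodicity and Bounded Off-duty Durations in Optimal Sensor Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two or more sensors that monitor different linear systems and share a reliable channel, over which one steady-state Kalman estimate is sent per time slot. Each system is controllable from its noise, is observable, and has spectral radius at least one. For unstable systems, Han, Wu, Zhang and Shi showed that off-duty durations above an explicit bound have zero frequency in every optimal schedule, and that some optimal schedule is eventually periodic. We give an elementary proof that takes these statements in the opposite order. One inequality for the total cost of distinct states yields an optimal periodic schedule, with no truncation and no theory of Markov decision processes. It also reduces the off-duty bound to one exchange in a periodic schedule. The bound is the one used in the original proof. Its printed formula contains an abuse of notation, and we show that it cannot be read literally.

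## 1 Introduction

When several sensors report to a remote estimator over one channel, serving one of them lets the estimation errors of all the others grow. A schedule must balance these errors over an infinite horizon. It matters in practice whether a periodic schedule can be exactly optimal, since such a schedule can be computed offline and stored in a table.

For two sensors monitoring different systems, Shi and Zhang (2012) constructed an optimal periodic schedule. Han et al. (2017) treated any number of sensors. Their main result consists of a bound on off-duty durations (their Theorem 1) and the existence of an asymptotically periodic optimal schedule (their Theorem 2). They repair all the long off-duty intervals of an infinite schedule, with a uniform gain per repair, and then truncate the state space. Periodicity follows from the average-reward theory of finite Markov decision processes (MDPs). Wu et al. (2016) also use a finite MDP for packets of unequal lengths, while Zhong et al. (2025) start from a Bellman equation on a countable state space. The delicate step is the passage to finitely many states. Finite cost alone does not justify it, because longer and longer silences may occur more and more rarely.

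Related problems arise outside estimation. Anily, Glass and Hassin (1998) proved that cyclic maintenance schedules are optimal when costs grow linearly with the time since the last service; see also Anily and Bramel (2000). For functions of the age of information, Jhunjhunwala and Moharir (2018) obtain an optimal policy from a cycle of minimum mean. We know that work through the account of Tripathi and Modiano (2019).

In this work we argue directly on the infinite state graph, using two classical ideas. One is the removal of cycles from a walk, familiar from finite graphs (Karp, 1978). The other is that a cost tending to infinity can substitute for a finite state space, as in the near-monotone control problems of Borkar (1991) and in ergodic optimization (Bissacot and Freire, 2014). No theorem from these works is needed. Our contribution is the resulting proof, which has two parts.

1. We obtain an optimal periodic schedule from the single inequality (4) below. No prior bound on off-duty durations, exchange argument or optimality equation is used.
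2. The same inequality shows that every optimal schedule spends almost all its time on optimal cycles. The off-duty bound therefore needs checking only for periodic schedules. There we apply the three-transmission exchange of Han et al. once, and need neither a uniform gain nor simultaneous repairs.

Section 2 gives the model, and Section 3 gives the proofs. Section 4, on which the proofs do not depend, discusses the printed form of the off-duty bound. Section 5 concludes. Theorem and equation numbers of Han et al. refer to the arXiv version.

*Notations:* Boldface letters denote vectors and matrices, and $\boldsymbol x[i]$ is entry $i$ of $\boldsymbol x$. We write $\mathbb Z_+=\{0,1,\dots\}$ and $x^+=\max\{x,0\}$. Matrix inequalities are in the positive semidefinite order, $\boldsymbol u^{\mathsf H}$ is the conjugate transpose of $\boldsymbol u$, and $h^a$ is the $a$-fold composition of $h$.

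## 2 Problem Setup

### 2.1 System Model

Let $\mathcal Q=\{1,\dots,n\}$ with $n\ge2$. Sensor $i\in\mathcal Q$ observes the process

$$
\boldsymbol x^i_{k+1}=\boldsymbol A_i\boldsymbol x^i_k+\boldsymbol w^i_k,\qquad
\boldsymbol y^i_k=\boldsymbol C_i\boldsymbol x^i_k+\boldsymbol v^i_k .
$$

The noises and initial states are independent, zero-mean and Gaussian, and the noise covariances are $\boldsymbol Q_i\ge\boldsymbol 0$ and $\boldsymbol R_i>\boldsymbol 0$. Throughout, $(\boldsymbol A_i,\sqrt{\boldsymbol Q_i})$ is controllable, $(\boldsymbol A_i,\boldsymbol C_i)$ is observable, and $\boldsymbol A_i$ has spectral radius at least one. The spectral radii need not be distinct. Put

$$
h_i(\boldsymbol X)=\boldsymbol A_i\boldsymbol X\boldsymbol A_i^\top+\boldsymbol Q_i,\qquad
g_i(\boldsymbol X)=\boldsymbol X-\boldsymbol X\boldsymbol C_i^\top(\boldsymbol C_i\boldsymbol X\boldsymbol C_i^\top+\boldsymbol R_i)^{-1}\boldsymbol C_i\boldsymbol X .
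$$

As in Han et al., each sensor runs a Kalman filter in steady state, with error covariance $\boldsymbol P_i=g_i(h_i(\boldsymbol P_i))\ge\boldsymbol 0$.

A *schedule* $\theta=(s_0,s_1,\dots)$ names the one sensor $s_k\in\mathcal Q$ that transmits at time $k$. Starting from $\boldsymbol P^i_{-1}=\boldsymbol P_i$, the error covariances at the remote estimator obey

$$
\boldsymbol P^i_k=\begin{cases}\boldsymbol P_i,& s_k=i,\\ h_i(\boldsymbol P^i_{k-1}),& s_k\ne i.\end{cases}\tag{1}
$$

**Problem 1.** Over all schedules $\theta$, minimize

$$
J(\theta)=\limsup_{T\to\infty}\frac{W(\theta,T)}{T},\qquad\text{where}\quad
W(\theta,T)=\sum_{k=0}^{T-1}\sum_{i\in\mathcal Q}\operatorname{Tr}[\boldsymbol P^i_k].
$$

A minimizer is called *optimal*. We do not assume that one exists.

## 3 Optimal Sensor Schedule

If sensor $i$ last transmitted $a$ slots ago, we say that its *age* is $a$. By (1), it then costs

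$$f_i(a):=\operatorname{Tr}[h_i^a(\boldsymbol P_i)].$$

The dynamics enter the proofs only through the following standard fact (cf. Shi and Zhang, 2012).

**Lemma 1.** *Each $f_i$ is strictly increasing and tends to infinity.*

**Proof.** Drop the index $i$. Take a complex unit vector $\boldsymbol u$ with $\boldsymbol u^{\mathsf H}\boldsymbol A=z\boldsymbol u^{\mathsf H}$ and $|z|\ge1$. Then $q:=\boldsymbol u^{\mathsf H}\boldsymbol Q\boldsymbol u>0$, since otherwise $\boldsymbol u^{\mathsf H}$ would annihilate the controllability matrix. For $\boldsymbol X\ge\boldsymbol 0$ we have $\boldsymbol u^{\mathsf H}h(\boldsymbol X)\boldsymbol u\ge\boldsymbol u^{\mathsf H}\boldsymbol X\boldsymbol u+q$, so

$$\operatorname{Tr}[h^a(\boldsymbol X)]\ge aq\to\infty.\tag{2}$$

Since $g(\boldsymbol X)\le\boldsymbol X$, we have $\boldsymbol D:=h(\boldsymbol P)-\boldsymbol P\ge\boldsymbol 0$. Hence $f(a+1)-f(a)=\operatorname{Tr}[\boldsymbol A^a\boldsymbol D(\boldsymbol A^a)^\top]\ge0$. If this increment vanished, then $\boldsymbol A^a\sqrt{\boldsymbol D}=\boldsymbol 0$ and all later increments would vanish, contrary to (2). ∎

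**Remark 1.** The choice of $\boldsymbol P^i_{-1}\ge\boldsymbol 0$ does not affect $J$. If every sensor transmits at some time, the choice changes only finitely many terms. Otherwise $J=\infty$ by (2).

### 3.1 Graph Description and Periodicity

A *state* is a vector of ages $\boldsymbol\nu\in\mathbb Z_+^n$, with cost $c(\boldsymbol\nu)=\sum_i f_i(\boldsymbol\nu[i])$. From each state, an arc labelled $i$ resets age $i$ to zero and raises the other ages by one. A schedule is a walk from $\boldsymbol\nu_{-1}=\boldsymbol 0$ in this infinite graph, and $W(\theta,T)=\sum_{k=0}^{T-1}c(\boldsymbol\nu_k)$.

A *cycle* of length $L$ is a closed walk through $L$ distinct states, and its *mean* is their average cost. For example, serving $1,\dots,n$ in turn gives the round-robin cycle. Every label occurs on a cycle, since an age that is never reset cannot return to its initial value. This has two consequences.

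* **(a)** All ages on a cycle of length $L$ are less than $L$.
* **(b)** Repeating the labels of a cycle, from any initial state, brings the walk onto that cycle within one round, because each age depends only on its last reset. The cost $J$ of this periodic schedule is thus the mean of the cycle.

**Lemma 2.** *Some cycle has the least mean $\lambda$ among all cycles. Call such cycles optimal, and let $N(\theta,T)$ count the times $0\le k<T$ at which $\boldsymbol\nu_k$ lies on no optimal cycle. There are constants $\delta>0$ and $K<\infty$ such that, for all $\theta$ and $T$,*

$$W(\theta,T)\ge\lambda T+\delta N(\theta,T)-K.\tag{3}$$

**Proof.** Let $B$ be the mean of the round-robin cycle and put

$$K:=\sum_{\boldsymbol\nu\in\mathbb Z_+^n}\bigl(B+2-c(\boldsymbol\nu)\bigr)^+ .$$

By Lemma 1, only finitely many terms are nonzero. By the definition of $K$,

$$\text{any $m$ distinct states have total cost at least }(B+2)m-K.\tag{4}$$

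So a cycle of mean at most $B+1$ has length at most $K$, and by (a) there are finitely many such cycles. Hence a least mean $\lambda\le B$ is attained, and for some $\delta\in(0,1]$ every nonoptimal cycle has mean at least $\lambda+\delta$.

Now take the walk $\boldsymbol\nu_0,\dots,\boldsymbol\nu_{T-1}$. If a state repeats, choose $p<q$ with $\boldsymbol\nu_p=\boldsymbol\nu_q$ and $q-p$ least, and remove the cycle $\boldsymbol\nu_p,\dots,\boldsymbol\nu_{q-1}$. What remains is again a walk. Continuing in this way, we partition the $T$ terms into cycles and a remainder of $m$ distinct states.

The optimal cycles cost $\lambda$ per term, and the other cycles cost at least $\lambda+\delta$ per term. The remainder costs at least $(\lambda+\delta)m-K$ by (4). Every term counted by $N(\theta,T)$ belongs to a nonoptimal cycle or to the remainder, so summing gives (3). ∎

**Theorem 1 (Periodicity).** *Under the assumptions of Section 2, Problem 1 has an optimal schedule with $s_{k+L}=s_k$ for all $k\ge0$, where $1\le L\le K$. The optimal cost is $\lambda$, and every optimal schedule $\theta^*$ satisfies $N(\theta^*,T)/T\to0$.*

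**Proof.** By (3), $J(\theta)\ge\lambda$ for every $\theta$. By (b), repeating the labels of an optimal cycle attains $\lambda$, and such a cycle has length at most $K$. If $J(\theta^*)=\lambda$, then (3) gives $\delta\limsup_T N(\theta^*,T)/T\le0$. ∎

### 3.2 Boundedness of Off-duty Duration

Let $\tau^i_1<\dots<\tau^i_\sigma$ be the transmission times of sensor $i$ in $[1,T]$. Its *off-duty durations* are $d^i_\ell(\theta,T)=\tau^i_\ell-\tau^i_{\ell-1}$ for $\ell\ge2$, together with the wrap-around term $d^i_1(\theta,T)=T-\tau^i_\sigma+\tau^i_1$.

A duration $d$ costs $F_i(d):=\sum_{a=0}^{d-1}f_i(a)$. Thus a schedule of period $L$ that serves every sensor has

$$J(\theta)=\frac1L\sum_{i\in\mathcal Q}\sum_\ell F_i\bigl(d^i_\ell(\theta,L)\bigr).\tag{5}$$

Splitting a duration $p+q$ into $p$ and $q$ saves

$$G_i(p,q):=F_i(p+q)-F_i(p)-F_i(q)=\sum_{\ell=0}^{q-1}\operatorname{Tr}\bigl[h_i^\ell(h_i^p(\boldsymbol P_i))-h_i^\ell(\boldsymbol P_i)\bigr].\tag{6}$$

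By Lemma 1, for $p,q\ge1$ this saving is nondecreasing in $q$ and tends to infinity with $p$.

Let $\Delta_i^{\max}$ be the largest of $3n-2$ and all the numbers $\ell_1+\ell_2+\ell_3+1$ such that, for some $j\ne i$,

$$G_i(\ell_1+\ell_2,\ell_3)\le G_j(\ell_2,\ell_3),\qquad \ell_1\ge1,\quad 1\le\ell_2,\ell_3\le3n-4,\tag{7}$$

with $\ell_1,\ell_2,\ell_3$ integers. The right side of (7) is bounded, so $\Delta_i^{\max}$ is finite. This is the constant of Han et al., who write the matrix in (6) as $h_i^\ell(h_i^p(\boldsymbol P_i)-\boldsymbol P_i)$; see Section 4.

**Theorem 2 (Off-duty durations).** *Under the assumptions of Section 2, the following hold for every $i\in\mathcal Q$.*

*(i) In every optimal periodic schedule, consecutive transmissions of sensor $i$ are fewer than $\Delta_i^{\max}$ slots apart.*

*(ii) For every optimal schedule $\theta^*$, the set $\mathcal M_i(T)=\{\tau^i_\ell: d^i_\ell(\theta^*,T)>\Delta_i^{\max}\}$ satisfies $|\mathcal M_i(T)|/T\to0$.*

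**Proof.** (i) Let $L$ be the period. The cost is finite, so every sensor is served. After a shift of time, suppose that sensor $i$ transmits at time $0$ and next at time $d\le L$. If $d\le2n-1$, then $d<3n-2$ and we are done.

Otherwise the other $n-1$ sensors fill the $2n-1$ slots before $d$, so some sensor $j$ has three successive transmissions $t_1<t_2<t_3$ there. In every period, give slot $t_2$ to sensor $i$. This splits one duration of $i$ and merges two durations of $j$. By (5), optimality and the monotonicity of $G_j$,

$$G_i(t_2,d-t_2)\le G_j(t_2-t_1,t_3-t_2)\le G_j(t_2-t_1,d-t_2).$$

Put $(\ell_1,\ell_2,\ell_3)=(t_1,\,t_2-t_1,\,d-t_2)$. These integers are positive and $\ell_2+\ell_3\le2n-1$, so $\ell_2,\ell_3\le2n-2\le3n-4$. Thus (7) holds, and $d+1\le\Delta_i^{\max}$.

(ii) By (i) and (b), the age of sensor $i$ is at most $\Delta_i^{\max}-2$ on every optimal cycle. If $\tau^i_\ell\in\mathcal M_i(T)$ and $\ell\ge2$, that age is at least $\Delta_i^{\max}$ at time $\tau^i_\ell-1$. Hence $|\mathcal M_i(T)|\le N(\theta^*,T)+1$, and Theorem 1 applies. ∎

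Theorem 2(ii) is Theorem 1 of Han et al., and our Theorem 1 gives their Theorem 2 with no transient in the schedule.

**Remark 2.** The computational conclusions also follow. After subtracting one from each coordinate, the finite state space $\mathcal V$ of Han et al. consists of the states whose ages are distinct, include zero, and satisfy $\boldsymbol\nu[i]\le\Delta_i^{\max}-1$. By Theorem 2(i), every optimal cycle lies in $\mathcal V$ and avoids the states with $\boldsymbol\nu[i]=\Delta_i^{\max}-1$. So its length is less than $|\mathcal V|$, and one can be found offline as a minimum mean cycle in $\mathcal V$.

An optimal stationary policy on the full graph follows this cycle, and elsewhere takes the first arc of a shortest path to it. Such a path exists by (b).

### 3.3 Uniformity of Optimal Sensor Scheduling

For completeness we include the uniformity property (Theorem 3 of Han et al.), stated for schedules with a common period. The proof is the classical majorization argument of Hardy, Littlewood and Pólya (1952).

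Let $\boldsymbol d^i(\theta,L)$ be the vector of off-duty durations of sensor $i$. For vectors of equal length and equal sum, write $\boldsymbol d'\prec\boldsymbol d$ if, for each $r$, the $r$ largest entries of $\boldsymbol d'$ sum to at most the $r$ largest entries of $\boldsymbol d$.

**Theorem 3 (Uniformity).** *Under the assumptions of Section 2, let $\theta$ and $\theta'$ have period $L$ and serve every sensor. Suppose that $\boldsymbol d^i(\theta',L)\prec\boldsymbol d^i(\theta,L)$ for all $i$, and that for some $i$ these vectors are not rearrangements of each other. Then $J(\theta')<J(\theta)$.*

**Proof.** For a duration vector $\boldsymbol d$, put $\Phi_{\boldsymbol d}(m)=\sum_\ell(\boldsymbol d[\ell]-m)^+$. Then

$$\sum_\ell F_i(\boldsymbol d[\ell])=Lf_i(0)+\sum_{m\ge1}\bigl(f_i(m)-f_i(m-1)\bigr)\Phi_{\boldsymbol d}(m),$$

and the increments of $f_i$ are positive by Lemma 1. The number $\Phi_{\boldsymbol d}(m)$ is the maximum over $r\ge0$ of the sum of the $r$ largest entries minus $rm$. So $\boldsymbol d'\prec\boldsymbol d$ implies $\Phi_{\boldsymbol d'}\le\Phi_{\boldsymbol d}$.

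Also $\Phi_{\boldsymbol d}(0)=L$, and $\Phi_{\boldsymbol d}(m-1)-\Phi_{\boldsymbol d}(m)$ counts the entries that are at least $m$. Equality for all $m\ge1$ therefore forces $\boldsymbol d'$ to be a rearrangement of $\boldsymbol d$. Now apply (5). ∎

## 4 Discussion on the Printed Bound

Han et al. use $h_i^\ell(\boldsymbol X-\boldsymbol Y)$ for $h_i^\ell(\boldsymbol X)-h_i^\ell(\boldsymbol Y)$, as the cost difference in their equation (8) shows. We have followed this meaning. Since $h_i$ is affine, a literal reading would add $\sum_{\ell<\ell_3}\operatorname{Tr}[h_i^\ell(\boldsymbol 0)]$ to the left side of (7), and the corresponding sum for $j$ to the right side. With that reading the off-duty bound is false.

**Example 1.** Let $n=7$ and let $\varepsilon>0$ be small. Let $S_j$ be the scalar system with $A=\sqrt{1+j\varepsilon}$, $C=1$ and $Q=R$, scaled so that $h(P)-P=1$. Then $Q\le1$, and $f(a)-f(0)$ is at least $a$ and tends to $a$ as $\varepsilon\to0$.

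Processes $2,\dots,7$ are $S_2,\dots,S_7$. Process $1$ has two independent, separately measured components. One is $S_1$ with both covariances multiplied by $\varepsilon$. The other has $A=0$, $C=1$, $Q=450$ and $R=10800$, so that $h(P)-P=18$.

Under the literal reading, the right side of (7) is at most $\ell_2\ell_3+\ell_3(\ell_3-1)/2+o(1)$ for $i=1$. This is at most $17+o(1)$ if $\ell_3=1$, and at most $425+o(1)$ otherwise. The left side is at least $18$ and at least $450$, respectively. So no triple qualifies, and the bound for sensor $1$ would be $3n-2=19$.

Subtract the constant $f_i(0)$ from each $f_i$, and consider a periodic schedule of finite cost that gives sensor $1$ a fraction $\varphi$ of the slots. A duration $d$ of any other sensor costs at least $d(d-1)/2\ge6d-21$. The average cost is therefore at least

$$36-21(1-\varphi)+18(1-\varphi)=33+3\varphi .$$

On the other hand, repeating one transmission of sensor $1$ followed by four rounds of $2,\dots,7$ costs $33+3/25+o(1)$. For small $\varepsilon$, an optimal periodic schedule thus has $\varphi<1/19$. Sensor $1$ then has an off-duty duration above $19$ in every period.

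## 5 Concluding Remarks

For controllable and observable systems of spectral radius at least one, only finitely many age vectors have cost below any given level. This fact, combined with the removal of cycles from a walk, gives an optimal periodic schedule. It also confines every optimal schedule to the optimal cycles outside a set of times of density zero, after which one exchange gives the off-duty bound of Han et al.

The argument does not make the search for an optimal cycle any cheaper. Nor does it settle the case of stable processes, where the age costs are bounded and the sum defining $K$ may diverge.
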